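# OPTIMAL-ORDER LINEAR CONVERGENCE FOR NON-LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES IN $\mathbb R^d$ AT ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider variational inequalities in $\mathbb R^d$ with an arbitrary monotone operator and a right-hand side $f$. At almost every $f$ for which a solution exists, the solution is differentiable with respect to $f$. Let $k$ be the corank of the derivative. We construct a method without problem-dependent parameters that, at every such $f$, finds the solution to within $\varepsilon$ using $(44k+o(1))\ln(1/\varepsilon)$ operator values and projections as $\varepsilon\to0$. The leading coefficient does not depend on the dimension, the conditioning, or the modulus of continuity. No deterministic or randomized method improves its order in $k$, even for continuous gradient operators and even if a null set of right-hand sides is discarded. In contrast, the extragradient method with backtracking can converge arbitrarily slowly for almost every solvable right-hand side.*

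**Keywords:** *variational inequality, monotone operator, non-Lipschitz operator, linear convergence, cutting-plane method, lower complexity bound.*

## INTRODUCTION

Denisov, Semenov, and Chabak [1] proved that the extragradient method [2], in its subgradient form [3], needs no Lipschitz condition if the step is found by backtracking. In finite dimensions their theorem covers every continuous monotone operator, and they also apply the method to equations $Ax=f$. This raises the question of how fast problems of such generality can be solved, and of what the absence of a Lipschitz condition costs.

Known rates for extragradient methods are polynomial and depend on a Hölder exponent or a local Lipschitz constant [4–7]. Cutting-plane methods [8, 9] need no smoothness. They reduce the gap function to $\varepsilon$ in $O(d\ln(1/\varepsilon))$ steps, and the factor $d$ is necessary in the worst case [10].

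We answer the question for almost every right-hand side. By Mignot's theorem [11], the solution is differentiable in $f$ at almost every $f$ for which it exists. The kernel of the derivative consists of the directions in which the problem is infinitely steep. Its dimension $k$ turns out to determine the cost. Let $x_n$ be the approximation available after $n$ evaluations of the operator and the projection. We construct one method such that, for every monotone operator on $\mathbb R^d$, every closed convex feasible set, and every point of differentiability,

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le e^{-1/(176k)}.$$

For $k=0$ the right side is zero, so the convergence is superlinear (Theorem 1). For continuous operators on an explicitly given polyhedron, the active constraints can be left out of $k$ for almost every $f$ (Theorem 2).

Conversely, for every method and every $1\le k\le d$, there is a continuous gradient operator such that, at almost every solvable $f$, the corank is $k$ and the upper limit above is at least $e^{-31/k}$ (Theorem 3). The method of [1] itself admits no rate on this class, even for $d=1$ and almost every $f$ (Theorem 4).

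The closest earlier work concerns nonsmooth minimization. The idea of eliminating the nonsmooth variables and taking Newton steps in the others belongs to the $\mathcal{VU}$-theory [12, 13], which gives superlinear convergence of outer iterations under structural assumptions. Davis and Jiang [14] obtained local, nearly linear convergence, with inexpensive iterations, for almost every linear perturbation of a semialgebraic function. We assume only monotonicity and count all inner evaluations. The main new step is a volume estimate that lets the inner problems share their cuts, so that all of them together cost a constant times as much as the last one solved from scratch. We also use accuracy certificates in the spirit of [9]. The lower bound borrows from [15] the device of uncovering hidden bits until the first wrong guess.

Our estimates are asymptotic. They count operator values and projections, not arithmetic operations.

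## PROBLEM STATEMENT

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and the norm of $\mathbb R^d$. Given $f\in\mathbb R^d$, consider the problem

$$\text{find } x\in C:\quad (Ax-f,\,y-x)\ge0\quad\forall\,y\in C.\tag{1}$$

We make two assumptions:

- the set $C\subseteq\mathbb R^d$ is nonempty, convex, and closed;
- the operator $A:\mathbb R^d\to\mathbb R^d$ is monotone.

A *call* is the computation of $Ax$ and of the metric projection $P_Cx$ at one point $x$.

Fix a maximal monotone extension $\bar A$ of $A$, let $N_C$ be the normal cone, and put

$$S(f)=\{x:\ f\in\bar Ax+N_C(x)\}.$$

The operator $\bar A$ is bounded on bounded sets, and $S$ is maximal monotone [16, Ch. 12]. We call $f$ *solvable* if $S(f)\neq\varnothing$.

**Remark 1.** If $A$ is continuous, as in [1], then $\bar A=A$ and $S(f)$ is the solution set of (1). Otherwise we take $S(f)$ as the definition of the solution set. This includes nonsmooth convex minimization with an arbitrary subgradient oracle.

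We call $f$ *regular* if $S$ has nonempty values near $f$, $S(f)=\{x^*\}$, and there is a matrix $B$ such that

$$\sup_{x\in S(f+v)}\|x-x^*-Bv\|=o(\|v\|),\qquad v\to0.\tag{2}$$

For regular $f$ put $k(f)=\dim\ker B$.

**Remark 2.** The number $k(f)$ can be much smaller than $d$. Let $C=\mathbb R^d$ and $A=A_0+A_1$, where $A_0$ is locally Lipschitz and $A_1$ is continuous with values in a subspace $W$. If $Bv=0$, then (2) gives $tv\in W+o(t)$ as $t\to0$. Hence $k(f)\le\dim W$, whatever the modulus of continuity of $A_1$. The method below does not need to know $W$.

**Auxiliary Information.** We use two classical results. The first is Mignot's theorem for the maximal monotone operator $S$.

**LEMMA 1** [11; 16, Ch. 12]. Almost every solvable $f$ is regular.

**LEMMA 2** [17]. A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $\beta=1-1/e$ of its volume.

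The matrix $B$ is monotone, so $Bv=0$ implies $(B+B^\top)v=0$. Thus $\ker B=\ker B^\top$, and $B$ maps $(\ker B)^\perp$ bijectively onto itself.

## CUTTING-PLANE NEWTON ALGORITHM

The only parameter is a number $T\ge2$, which sets the accuracy. Put

$$\varepsilon=e^{-T},\qquad \eta=e^{-\sqrt T},\qquad Fx=Ax-f+T\nu(x),$$

where $\nu(x)=(x-P_Cx)/\|x-P_Cx\|$ for $x\notin C$ and $\nu(x)=0$ for $x\in C$. The operator $F$ is monotone, since $\nu$ is a subgradient of the distance to $C$.

A call at a point $y_i$ gives the *cut* $\ell_i(x)=(Fy_i,x-y_i)$. For a probability vector $\pi$ write $\bar y=\sum_i\pi_iy_i$. We call $\pi$ a *certificate* if

$$\sum_i\pi_i\ell_i(x)\ge-\varepsilon^2-\varepsilon\|x-\bar y\|\quad\text{whenever }\|x\|\le T.\tag{3}$$

**Cutting Procedure.** The data are a subspace $Z\ne\{0\}$, a point $u\in Z^\perp$, a tolerance $\alpha\in(0,1]$, and a model $\varphi=\max_i(\ell_i-c_i)$ with offsets $c_i\ge0$. The empty model equals $-\infty$. Let $Z_T=\{z\in Z:\|z\|\le T\}$.

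While $\min_{z\in Z_T}\varphi(u+z)<-\alpha$, take the centroid $z$ of

$$Q=\{z\in Z_T:\ \varphi(u+z)\le0\},$$

make a call at $u+z$, and add its cut to the model with offset zero. On exit, return a probability vector $\pi$ such that

$$\sum_i\pi_i\big(\ell_i(u+z)-c_i\big)\ge-\alpha\quad\forall\,z\in Z_T.\tag{4}$$

Such a vector exists by the minimax theorem. A new cut that is constant on $u+Z$ vanishes there and ends the procedure. Every other cut multiplies the volume of $Q$ by at most $\beta$. The slopes of the cuts are bounded, so this volume is bounded away from zero while the procedure continues. Hence the procedure is finite.

Suppose that approximations $\hat x$ and $\hat B$ of $x^*$ and $B$ are available. For a subspace $Z$, let $P$ be the orthogonal projector onto $U=Z^\perp$, and put

$$D=P\hat B|_U,\qquad \kappa=\kappa(Z)=\max\{16,\|\hat B\|,\|D^{-1}\|\}.$$

Here $\kappa=\infty$ if $D$ is singular, and $\|D^{-1}\|=0$ if $U=\{0\}$. The first algorithm cuts along $Z$ and takes Newton steps along $U$.

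**Algorithm 1**

**Initialization.** Take $Z\neq\{0\}$ with $\kappa<\infty$, the empty model, and $u_0=P\hat x$. Put

$$\rho_j=\eta\kappa^{-10j},\qquad s_j=\kappa^{-14}\rho_j,\qquad \mu_j=2\kappa\rho_j^2.$$

**Iteration Step $j$.** Apply the cutting procedure to the current model with $u=u_j$ and $\alpha=s_j^2$, and obtain $\pi$. If $\rho_j\le\varepsilon$, return $\pi$. Otherwise compute

$$\bar p=P\sum_i\pi_iFy_i,\qquad u_{j+1}=u_j-D\bar p,$$

and change the offsets of the cuts made at this step from $0$ to $\mu_j$. All cuts stay in the model.

The complete method also finds $\hat x$, $\hat B$, and $Z$.

**Algorithm 2**

**Step 1.** For each $v\in\{0,\eta e_1,\dots,\eta e_d\}$, apply the cutting procedure to the operator $F-v$ with $Z=\mathbb R^d$, $\alpha=\eta^3$, and the empty model. Denote the resulting average $\bar y$ by $\bar y_v$. Put $\hat x=\bar y_0$ and $\hat Be_i=(\bar y_{\eta e_i}-\bar y_0)/\eta$.

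**Step 2.** Starting from $\hat x$, iterate $x\mapsto x-\hat BFx$ for at most $T$ calls. If a point with $\|Fx\|\le\varepsilon$ appears, output it and stop.

**Step 3.** For $1\le m\le d$, let $Z^m$ be spanned by right singular vectors of $\hat B$ for its $m$ smallest singular values. For $q=1,2,4,\dots$ with $q<2d$, do the following.

- Choose $m\le\min\{q,d\}$ with the least $\kappa(Z^m)$.
- If this value is finite, run Algorithm 1 with $Z=Z^m$, abandoning the run if it needs more than $11qT$ calls.
- If the run returns a certificate, output $\bar y$ and stop.

If no attempt succeeds, output $\hat x$.

To obtain an infinite sequence, run Algorithm 2 for $T=2,4,8,\dots$. Let $x_n$ be the latest output available after $n$ calls, with $x_n=0$ before the first output.

## RATE OF CONVERGENCE OF ALGORITHM 2

In this section the problem is fixed, $f$ is regular, and $T$ is sufficiently large. Put $\Lambda=\|B\|+1$. For $v$ in a small fixed ball about zero, choose $x(v)\in S(f+v)$. We may assume that $\|x(v)-x^*\|\le\Lambda\|v\|$ and $\|x(v)\|\le T-1$.

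**LEMMA 3.** For all such $v$ and all $y\in\mathbb R^d$,

$$(Fy,\,x(v)-y)\le(v,\,x(v)-y).\tag{5}$$

If $\pi$ is a certificate, then $\|\bar y-x^*\|\le(1+6\Lambda)\varepsilon$.

**Proof.** Write $f+v=a+w$ with $a\in\bar Ax(v)$ and $w\in N_C(x(v))$. These vectors are bounded independently of $T$, so $\|w\|\le T$. We have

$$(Ay-a,y-x(v))\ge0,\qquad (w,y-x(v))\le T\|y-P_Cy\|\le T(\nu(y),y-x(v)).$$

Together these give (5).

Let $r=\|\bar y-x^*\|>0$ and $v=2\varepsilon(\bar y-x^*)/r$. By (3) and (5),

$$2\varepsilon(r-2\Lambda\varepsilon)\le(v,\bar y-x(v))\le\varepsilon^2+\varepsilon(r+2\Lambda\varepsilon),$$

which proves the second assertion. ■

**LEMMA 4.** In the cutting procedure let $\dim Z=m$ and $\|u-Px^*\|\le1/2$, and let $\|y_i\|\le2T$ for all cuts. Immediately before any call,

$$\frac{\operatorname{vol}Q}{\operatorname{vol}Z_T}\ge\Big(\frac{\alpha}{14T^3}\Big)^m.\tag{6}$$

The same holds for the operator $F-v$ with $\|v\|\le1$.

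**Proof.** There is $z^\circ\in Z_T$ with $\varphi(u+z^\circ)<-\alpha$. Let $O\subset Z_T$ be the ball of radius $1/2$ about $x^*-Px^*$. For $y\in u+O$ we have $\|y-x^*\|\le1$, and hence $\|Fy\|\le2T$. By monotonicity,

$$\ell_i(y)\le(Fy,y-y_i)\le6T^2.$$

The same bounds hold for $F-v$. By convexity, $Q$ contains $(1-t)z^\circ+tO$ with $t=\alpha/(7T^2)$. ■

**LEMMA 5.** Step 1 makes $O(\sqrt T)$ calls. There are numbers $\delta=\delta(T)>0$ tending to zero such that

$$\|\hat x-x^*\|\le\delta\eta,\qquad\|x(v)-x^*-\hat Bv\|\le\delta\|v\|\quad\text{for }\|v\|\le\eta.\tag{7}$$

**Proof.** If one procedure in Step 1 makes $N$ calls, then $\beta^{N-1}\ge(\eta^3/(14T^3))^d$ by (6). This gives the first assertion.

Let $v$ be one of the vectors in Step 1. From (4) and (5),

$$(w-v,\,x(w)-\bar y_v)\ge-\eta^3\quad\text{for }\|w\|\le2\eta.$$

Take $w=v+t\eta b$, where $t\in(0,1)$ and $b$ is a unit vector in the direction of $\bar y_v-x^*-Bv$. Then (2) yields

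$$\|\bar y_v-x^*-Bv\|\le\eta^2/t+t\eta\|B\|+o(\eta).$$

Since $t$ is arbitrary, the left side is $o(\eta)$. Thus $\hat x=x^*+o(\eta)$ and $\hat B\to B$, and (7) follows from (2). ■

For a given subspace $Z$, write $u^*=Px^*$ and $u(p)=Px(p)$. The next lemma justifies the Newton step.

**LEMMA 6.** Let $\kappa<\infty$, $0<\rho\le\eta$, and $2\delta\rho\le s\le\rho/(8\kappa)$. Suppose that $u,\bar p\in U$, $\|u-u^*\|\le\rho/(4\kappa)$, and

$$(p-\bar p,\,u(p)-u)\ge-s^2\quad\forall\,p\in U,\ \|p\|\le\rho.\tag{8}$$

Then $\|\bar p\|\le\rho$ and $\|u-D\bar p-u^*\|\le4\kappa^2s$.

**Proof.** Put $p^\circ=D^{-1}(u-u^*)$ and $w=\bar p-p^\circ$. Since $\|p^\circ\|\le\rho/4$, it suffices to show that $\|w\|\le4\kappa s$.

Let $w\neq0$, $a=sD^{-1}w/\|w\|$, and $p=p^\circ+a$. Then $\|a\|\le\kappa s$ and $\|p\|\le\rho$. By (7), $u(p)-u=Da+b$ with $\|b\|\le s/2$. Now (8) gives

$$\tfrac s2\|w\|\le(w,Da+b)\le s^2+(a,Da+b)\le s^2+\tfrac32\kappa s^2.\qquad■$$

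Solving the inner problems of Algorithm 1 independently would give a bound of order $T^2$. Keeping the old cuts reduces it to order $T$.

**LEMMA 7.** Fix $\kappa_0<\infty$. For all sufficiently large $T$ and every subspace $Z$ of dimension $m\ge1$ with $\kappa(Z)\le\kappa_0$, Algorithm 1 makes at most $11mT$ calls and returns a certificate.

**Proof.** We may assume that $2\delta\le\kappa^{-14}$. Let $J$ be the first index with $\rho_J\le\varepsilon$.

*Accuracy.* We show by induction that

$$\|u_j-u^*\|\le\rho_j/(4\kappa).\tag{9}$$

For $j=0$ this follows from (7). Suppose that it holds up to $j$, and let $p\in U$ with $\|p\|\le\rho_j$. For a cut made at step $r\le j$, inequality (5) gives

$$\ell_i(x(p))\le(p,u(p)-u_r)\le(\kappa+2)\rho_r^2\le\mu_r.\tag{10}$$

During step $j$ the offset of this cut is $\mu_r$ if $r<j$, and zero if $r=j$. In both cases

$$(p,u_j-u_r)\le c_i.\tag{11}$$

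Therefore $\ell_i(x(p))-c_i\le(p,u(p)-u_j)$ for every cut. On the other hand, (4) implies

$$\sum_i\pi_i(\ell_i(x)-c_i)\ge-s_j^2+(\bar p,Px-u_j)\quad\text{for }\|x\|\le T,\tag{12}$$

where $\bar p=P\sum_i\pi_iFy_i$. Substituting $x=x(p)$, we obtain (8). Lemma 6 gives $\|\bar p\|\le\rho_j$ and, for $j<J$,

$$\|u_{j+1}-u^*\|\le4\kappa^{-2}\rho_{j+1}\le\rho_{j+1}/(4\kappa).$$

This proves (9).

At step $J$, apply (11) with $p=\bar p$ and combine it with (12). The result is

$$\sum_i\pi_i\ell_i(x)\ge-s_J^2+(\bar p,x-\bar y)\quad\text{for }\|x\|\le T.$$

Since $s_J\le\varepsilon$ and $\|\bar p\|\le\varepsilon$, the vector $\pi$ is a certificate.

*Number of calls.* Let $V_j$ be the volume of $Q$ at the beginning of step $j$, and let $n_j$ be the number of calls at that step. For $j<J$, let $\varphi^+$ be the model after the offsets have been changed, and put

$$Q^+(u)=\{z\in Z_T:\varphi^+(u+z)\le0\}.$$

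Thus $V_{j+1}=\operatorname{vol}Q^+(u_{j+1})$.

We first estimate the effect of the offsets. Let $n_j\ge1$, and let $\varphi^-$ and $Q^-$ be the model and the set $Q$ just before the last call of step $j$. Then $\operatorname{vol}Q^-\le\beta^{n_j-1}V_j$, and $\varphi^-(u_j+z^\circ)<-s_j^2$ for some $z^\circ\in Z_T$. Also $\varphi^-\le\mu_j$ on $u_j+Q^+(u_j)$. By convexity,

$$(1-t)z^\circ+tQ^+(u_j)\subseteq Q^-,\qquad t=\frac{s_j^2}{s_j^2+\mu_j}=\frac1{1+2\kappa^{29}}.$$

Hence

$$\operatorname{vol}Q^+(u_j)\le(1+2\kappa^{29})^m\beta^{n_j-1}V_j.\tag{13}$$

This also holds for $n_j=0$, because then the model has not changed.

Next we estimate the effect of moving from $u_j$ to $u_{j+1}$. For a unit vector $b\in U$ and $p=\rho_jD^{-1}b/\kappa$, we have $\|p\|\le\rho_j$ and

$$(b,u(p)-u^*)\ge(1/\kappa-\delta)\rho_j.$$

By separation, the convex hull of $\{u(p):p\in U,\ \|p\|\le\rho_j\}$ contains the open ball in $U$ of radius $(1/\kappa-\delta)\rho_j$ about $u^*$. By (9), this ball contains $2u_j-u_{j+1}$.

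Inequality (10) says that $\varphi^+(x(p))\le0$ for all these $p$. Taking a convex combination, we find a point $z'\in Q^+(2u_j-u_{j+1})$. Consequently,

$$\tfrac12z'+\tfrac12Q^+(u_{j+1})\subseteq Q^+(u_j).$$

Together with (13) and $\kappa\ge16$, this yields

$$V_{j+1}\le2^m(1+2\kappa^{29})^m\beta^{n_j-1}V_j\le\kappa^{30m}\beta^{n_j}V_j.$$

Immediately before the $N$th call of the algorithm we therefore have, by Lemma 4,

$$\Big(\frac{s_J^2}{14T^3}\Big)^m\le\frac{\operatorname{vol}Q}{\operatorname{vol}Z_T}\le\kappa^{30mJ}\beta^{N-1}.$$

By the choice of $J$, both $10J\ln\kappa$ and $\ln(1/s_J)$ are at most $T+O(1)$. Thus $(N-1)\ln(1/\beta)\le(5+o(1))mT$. It remains to note that $5/\ln(1/\beta)<10.91$. ■

We can now prove the main upper bound.

**THEOREM 1.** Let $A:\mathbb R^d\to\mathbb R^d$ be monotone, let $C$ be nonempty, convex, and closed, and let $f$ be regular, with $k=k(f)$. For all sufficiently large $T$, the output of Algorithm 2 lies within $(7+6\|B\|)e^{-T}$ of $x^*$. The number of calls is at most $44kT$ if $k\ge1$, and is $o(T)$ if $k=0$. The sequence $(x_n)$ satisfies

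$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le e^{-1/(176k)},\tag{14}$$

where the right side is zero for $k=0$. In particular, these conclusions hold for almost every solvable $f$.

**Proof.** A point with $\|Fx\|\le\varepsilon$ gives a one-point certificate. By Lemma 3, any successful stop in Step 2 or Step 3 has the stated accuracy. We show that such a stop occurs in time.

Let $k=0$. For $Z=\{0\}$, the number $\kappa$ remains bounded as $T\to\infty$. By (5), condition (8) holds with $u=x$ and $\bar p=Fx$. Apply Lemma 6 inductively with

$$\rho=\eta(32\kappa^3\delta)^j,\qquad s=2\delta\rho.$$

The $j$th iterate of Step 2 then satisfies $\|x-x^*\|\le\rho/(4\kappa)$ and $\|Fx\|\le\rho$. Since $\delta\to0$, Step 2 stops after $o(T)$ calls.

Let $k\ge1$. Since $\hat B\to B$, the projector onto $Z^k$ converges to the projector onto $\ker B$. The matrix $B$ is a bijection of $(\ker B)^\perp$, so $\kappa(Z^k)$ remains bounded. Let $q$ be the first power of two with $q\ge k$; then $q\le2k-1$. The subspace selected for this $q$ has dimension at most $q$ and satisfies $\kappa\le\kappa(Z^k)$. By Lemma 7, this attempt succeeds unless the algorithm has already stopped. The total number of calls is at most

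$$O(\sqrt T)+T+11(2q-1)T\le44kT.$$

Finally, suppose that $x_n$ is the output of the run with parameter $T$. The run with parameter $2T$ is then unfinished. Hence $n\le176kT+O(1)$ if $k\ge1$, and $n=o(T)$ if $k=0$. This gives (14). The last assertion follows from Lemma 1. ■

**COROLLARY 1.** Let $C=\mathbb R^d$, and let $A$ be continuous and monotone and map null sets to null sets. Then $\|x_n-x^*\|^{1/n}\to0$ for almost every solvable $f$.

**Proof.** Let $E$ be the set of regular $f$ with $\det B=0$. A mapping that is differentiable with zero Jacobian at every point of a set maps it to a null set [18]. Thus $S(E)$ is null, and so is $E=A(S(E))$. ■

The hypothesis on null sets holds, for example, for all continuous operators in $W^{1,p}_{\rm loc}$ with $p>d$ [19].

## VARIANT OF ALGORITHM 2 FOR A POLYHEDRAL FEASIBLE SET

Active constraints contribute to $k(f)$. This contribution can be removed when $C$ is an explicitly given polyhedron. For a face $\Phi$, let $P_\Phi$ be the orthogonal projector onto its direction space, and consider the monotone equation

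$$P_\Phi(Ax-f)=0,\qquad x\in\operatorname{aff}\Phi.\tag{15}$$

For each $T$, compute $\hat x$ by Step 1 and find the face whose relative interior contains $P_C(\hat x-A\hat x+f)$. Then apply Algorithm 2 to (15), in orthonormal coordinates fixed in advance for each face. If the face is a vertex, output it.

**THEOREM 2.** Let $A$ be continuous and monotone, and let $C$ be a polyhedron. For almost every solvable $f$, this variant satisfies the conclusions of Theorem 1 with $k$ replaced by $\dim\Phi-\operatorname{rank}B$, where $\Phi$ is the face with $x^*\in\operatorname{ri}\Phi$.

**Proof.** There are finitely many faces, so we may fix $\Phi$. Let $N_\Phi$ be the normal cone on $\operatorname{ri}\Phi$. By Lemma 1 and Fubini's theorem, we may assume that the right-hand sides of both (1) and (15) are regular. Then $x^*$ is the unique solution of (15), and so is determined by $P_\Phi f$. Applying Fubini's theorem to $f-P_\Phi f$, we may also assume that $f-Ax^*\in\operatorname{ri}N_\Phi$.

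The set $\operatorname{ri}\Phi+\operatorname{ri}N_\Phi$ is open, contains $x^*-Ax^*+f$, and is mapped by $P_C$ into $\operatorname{ri}\Phi$. Since $\hat x\to x^*$, the correct face is selected for large $T$. By continuity, the solutions of (15) for right-hand sides near $f$ also solve (1). The two derivatives therefore have the same rank and norm. It remains to apply Theorem 1 to (15). ■

## LOWER BOUND FOR ARBITRARY METHODS

Let $C=\mathbb R^d$. By a *method* we now mean any rule whose query points and approximations are Borel functions of $f$, a random seed, and the operator values already received. The approximation $x_n$ may use $n$ values.

We begin with a random convex function of one variable. Fix an integer $L$. To each triadic interval $I\subseteq[0,1]$ of length $3^{-l}$, $0\le l<L$, assign an independent fair sign $\chi_I$. Let $\xi_I$ vanish outside $I$ and take on the three thirds of $I$ the values

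$$8^{-l}(-3,\,1,\,2)\ \text{ if }\chi_I=1,\qquad 8^{-l}(-2,\,-1,\,3)\ \text{ if }\chi_I=-1.$$

Put

$$\psi(t)=\int_0^t\sum_I\xi_I,\qquad\psi^*(y)=\max_{0\le t\le1}\{yt-\psi(t)\}.$$

Then $\psi(0)=\psi(1)=0$ and $|\psi'|<4$. At a point separating two thirds of an interval of length $3^{-l}$, the jump of $\psi'$ is at least $8^{-l}(1-6/7)$. Hence $\psi$ is convex.

Fix $t_0\in(0,1)$ that is not a triadic rational. Call an interval and its sign *hidden* if its middle third contains $t_0$. The hidden intervals are nested. With the other signs fixed, different choices of the hidden signs give values of $\psi'(t_0)$ that differ by at least $8^{-L}$.

**LEMMA 8.** Suppose that all signs are known except those of a hidden interval $I$ and of the smaller hidden intervals. For every $y$ one can determine a sign $\bar\chi$, a point $\bar t$, and a number $M$ such that

- $\psi^*(y)\le M$ for all values of the unknown signs;
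- $y\bar t-\psi(\bar t)=M$ whenever $\chi_I=\bar\chi$.

**Proof.** Write $I=[c-3w,c+3w]$, and let its length be $3^{-l}$. On $I$ we have $\psi'=a+\xi_I+b$. Here $a$ is a known constant, $|b|\le\frac37 8^{-l}$, and $b$ has zero integral over each third. In particular, $\xi_I+b$ has the sign of $\xi_I$. For every choice of the unknown signs, the minimum of $\int_{c-3w}^t(\xi_I+b)$ over $t\in I$ is therefore $-6w8^{-l}$. If $\chi_I=-1$, it is attained at $c+w$.

Let $y\ge a$, and take $\bar\chi=-1$. Put $\Gamma(t)=yt-\psi(t)$. Let $\Gamma_-$ be the restriction of $\Gamma$ to $[c+w,1]$ when $\chi_I=-1$. It does not depend on the smaller hidden intervals, so it is known. For all values of the unknown signs:

- on $[c-3w,c+w]$ we have $\Gamma\le\Gamma_-(c+w)$, by the preceding paragraph;
- the same bound holds on $[0,c-3w]$, because $\Gamma$ is concave and increases on the left third of $I$;
- on $[c+w,1]$ we have $\Gamma\le\Gamma_-$, by the definition of $\xi_I$.

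Thus we can take $M=\max\Gamma_-$ and a maximizer $\bar t$. The case $y<a$ is symmetric, with $\bar\chi=1$. ■

Now let $\Delta\subset\mathbb R^k$ be a simplex with vertices $g_0,\dots,g_k$. Put $m=\lfloor(k+1)/2\rfloor$ and $d_i=g_{2i-1}-g_{2i-2}$. For independent copies $\psi_1,\dots,\psi_m$ of $\psi$, define

$$H(x)=\max\Big\{(g_k,x),\ \max_{1\le i\le m}\big[(g_{2i-2},x)+\psi_i^*((d_i,x))\big]\Big\}.$$

The conjugate $H^*$ has domain $\Delta$. Let $p_0,\dots,p_k$ be the barycentric coordinates of $f\in\operatorname{int}\Delta$. Their uniqueness and the convexity of the $\psi_i$ give

$$H^*(f)=\sum_{i=1}^m(p_{2i-2}+p_{2i-1})\psi_i(t_i),\qquad t_i=\frac{p_{2i-1}}{p_{2i-2}+p_{2i-1}}.$$

Consequently, for all $x$ and almost all $f\in\Delta$,

$$0\le H(x)-\max_{g\in\Delta}(g,x)\le4,\qquad\|\nabla H^*(f)\|\le R,\qquad(d_i,\nabla H^*(f))=\psi_i'(t_i),\tag{16}$$

where $R$ depends only on $\Delta$.

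**LEMMA 9.** Let $f$ be uniform in $\Delta$, let $L$ be a multiple of $7$, and put $n=mL/7$. Apply a method to $\nabla\max\{H_0,H\}$, where $H_0$ is a fixed convex function. Consider the event that its first $n$ queries are points of differentiability and

$$\|x_n-\nabla H^*(f)\|<8^{-L}/(2\operatorname{diam}\Delta).$$

The probability of this event tends to zero as $L\to\infty$, uniformly in the method and in $H_0$.

**Proof.** Define the hidden signs of $\psi_i$ by the point $t_i$. Each $t_i$ is uniform in $(0,1)$, so the total number of hidden signs is $(1/3+o(1))mL$ in probability. Condition on $f$, the seed, and all other signs.

We answer the queries while uncovering hidden signs, from larger to smaller intervals within each $\psi_i$. At a query point, every term of $\max\{H_0,H\}$ is either a completely known function or has the upper bound supplied by Lemma 8. Select a term with the largest value or bound.

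If the term is completely known, return one of its subgradients. Otherwise uncover its next hidden sign. If that sign equals $\bar\chi$, return $g_{2i-2}+\bar t d_i$. If it does not, repeat the selection.

The returned vector is a subgradient of $\max\{H_0,H\}$. The simulation therefore agrees with the true run as long as the queries are points of differentiability.

Each uncovered sign equals $\bar\chi$ with conditional probability $1/2$, and this ends the current query. Thus $n$ queries uncover at most $(2/7+o(1))mL$ signs in probability. Since $2/7<1/3$, the number of remaining signs tends to infinity in probability. Given the simulated run, these signs are independent and fair. By (16), different choices of them give points $\nabla H^*(f)$ at distance at least $8^{-L}/\operatorname{diam}\Delta$ from each other. At most one choice satisfies the stated inequality. ■

The gradient of $H$ is discontinuous, and Lemma 9 concerns a single $n$. We remove both restrictions by repeating the construction on rapidly decreasing scales.

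**THEOREM 3.** Let $1\le k\le d$. For every method there is a continuously differentiable convex function on $\mathbb R^d$ whose gradient $A$ has the following properties. Its range has nonempty interior. For almost every $f$ in the range, $k(f)=k$ and, with probability one,

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\ge e^{-31/k}.$$

**Proof.** It suffices to treat $d=k$. For larger $d$, add the identity operator in the remaining variables and regard the remaining components of $f$, drawn from a Gaussian distribution, as part of the seed.

Consider polyhedral convex functions $h$ with $\operatorname{dom}h^*=\Omega=[0,1]^k$. The full-dimensional sets $\partial h(c)$, called *cells*, tile $\Omega$, and $h^*$ is affine on each of them. Points of nondifferentiability of $h$ will be called *kinks*.

We say that $\tilde h$ is a *modification of size $\zeta$* of $h$ if $|\tilde h-h|\le\zeta$ everywhere and $\nabla\tilde h=\nabla h$ at all points farther than $\zeta$ from the kinks of $h$. In that case $|\tilde h^*-h^*|\le\zeta$ on $\Omega$. Sizes add under successive modifications, including infinite sequences of finite total size. We use two operations.

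*Refinement at level $r$.* Replace $h^*$ by $h^*+\gamma W_r$, where $\gamma>0$ and

$$W_r(g)=\sum_{j=1}^k\sum_{i=0}^{2^r}|(g,e_j)-i2^{-r}|.$$

If $g\in\partial\tilde h(x)$, then $g\in\partial h(x-\gamma w)$ for some $w\in\partial W_r(g)$. Hence this is a modification of size $O(\gamma)$. The new cells lie in cubes of side $2^{-r}$. Moreover, for $g,g'\in\Omega$ with $\|g-g'\|_\infty\ge2^{2-r}$,

$$\tfrac12\tilde h^*(g)+\tfrac12\tilde h^*(g')-\tilde h^*\big(\tfrac{g+g'}2\big)\ge\gamma2^{-r}.\tag{17}$$

*Insertion.* In the interior of each cell $\partial h(c)$ choose a simplex $\Delta_c$ that occupies at least a fraction $\omega_k>0$ of its volume. By John's ellipsoid theorem, $\omega_k$ can be taken to depend only on $k$. Construct independent functions $H_c$ for these simplices, and replace $h$ by the maximum of $h$ and the functions

$$h(c)+\gamma'K+\gamma'H_c\big((x-c)/\gamma'\big).\tag{18}$$

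Here $\gamma'>0$, $R$ is the largest of the constants in (16), and $K>2\sqrt k(R+1)$.

Function (18) exceeds $h$ on the ball of radius $(R+1)\gamma'$ about $c$. Since $\Delta_c\subset\operatorname{int}\partial h(c)$, it follows from (16) that it lies below $h$ outside a ball of radius $O(\gamma')$ about $c$. Thus insertion is a modification of size $O(\gamma')$, uniformly in $L$ and the signs. For small $\gamma'$ these balls are disjoint, and the solution for almost every $f\in\Delta_c$ is $c+\gamma'\nabla H_c^*(f)$.

*Choice of parameters.* Let $h_0(x)=\max_{g\in\Omega}(g,x)$. Obtain $h_r$ from $h_{r-1}$ by refinement at level $r$, followed by insertion with fresh signs. Let $E_r$ be the union of the simplices used. Each $h_r$ has finitely many realizations, so all numerical parameters can be chosen nonrandom. Let $f$ and $a$ be uniform in $\Omega$, independent of each other and of the signs.

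At stage $r$, first choose $\gamma_r$ and then $\gamma_r'$ small enough to satisfy, strictly, all restrictions imposed so far. We require that the modifications following the $r$th refinement have total size less than $\gamma_r2^{-r-2}$.

Run the method on $\nabla h_r(\cdot-a)$, answering at a kink with any active slope. For fixed $f$, seed, and $h_r$, the possible queries form a countable set independent of $a$. So, almost surely, no query is a kink.

Condition on $a$, the earlier signs, the simplex containing $f$, and the signs of the other simplices. After rescaling, Lemma 9 applies. We can therefore choose $L_r\ge r$, with $n_r=mL_r/7$, so large that the following holds with probability at least $1-2^{-r}$:

(i) if $f\in E_r$, then $\|x_{n_r}-a-\nabla h_r^*(f)\|\ge9^{-L_r}$.

Next choose positive $\delta_r\le2^{-r}$ and $\zeta_r\le\delta_r^2\,9^{-L_r}/8$ so that each of the following holds with probability at least $1-2^{-r}$:

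(ii) $h_r^*$ is affine on the ball of radius $\delta_r$ about $f$;

(iii) the first $n_r$ queries are farther than $\zeta_r$ from the kinks of $h_r(\cdot-a)$.

We require that all later modifications have total size at most $\zeta_r$.

*The limit.* The functions $h_r$ converge uniformly to a convex function $h$. By (17) and the first restriction, $h^*$ is strictly convex on $\Omega$. Hence $h$ is continuously differentiable. The range of $A=\nabla h(\cdot-a)$ lies between $\operatorname{int}\Omega$ and $\Omega$.

By the Borel–Cantelli lemma, (i)–(iii) almost surely hold for all large $r$. By (iii), the first $n_r$ answers for $A$ are the same as for $\nabla h_r(\cdot-a)$. By (ii) and $|h^*-h_r^*|\le\zeta_r$,

$$\|x-\nabla h_r^*(f)\|\le4\zeta_r/\delta_r\le\tfrac12\delta_r9^{-L_r}\quad\text{for }x\in\partial h^*(f+v),\ \|v\|\le\delta_r/2.$$

For regular $f$ this forces $B=0$, that is, $k(f)=k$. Together with (i), it also gives $\|x_{n_r}-x^*\|\ge9^{-L_r}/2$ whenever $r$ is large and $f\in E_r$.

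The diameters of the cells tend to zero. For every ball $O\subset\Omega$ we therefore have $\liminf_r\operatorname{vol}(E_r\cap O)\ge\omega_k\operatorname{vol}O$. So the points belonging to infinitely many $E_r$ occupy at least the fraction $\omega_k$ of every such ball. By Lebesgue's density theorem, they have full measure in $\Omega$. Thus, almost surely,

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\ge9^{-7/m}\ge e^{-31/k}.$$

Fubini's theorem provides one realization of $(h,a)$ for which this holds for almost every $f$ and almost every seed. ■

## SLOW CONVERGENCE OF THE EXTRAGRADIENT METHOD

For $C=\mathbb R$, the method of [1] has the form

$$y_n=x_n-\lambda_n(Ax_n-f),\qquad x_{n+1}=x_n-\lambda_n(Ay_n-f).\tag{19}$$

Here $\lambda_n$ is the first of the numbers $\sigma,\sigma\tau,\sigma\tau^2,\dots$ for which $|Ay_n-Ax_n|\le\theta|Ax_n-f|$.

**THEOREM 4.** Let $\sigma>0$ and $\tau,\theta\in(0,1)$, and let $(\alpha_n)$ be a positive sequence tending to zero. There is a continuous nondecreasing function $A$ with range $[0,1]$ such that, for almost every $f\in(0,1)$, method (19) with $x_0=3$ satisfies $\limsup_n|x_n-x^*|/\alpha_n=\infty$.

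**Proof.** Let $a$ and $f$ be independent and uniform in $(0,1)$. We choose $\zeta_1=1/2$ and $0<\zeta_{r+1}\le2^{-r-2}\zeta_r$ inductively. For $g\in[0,1)$ put

$$X_r(g)=a+\sum_{j=1}^r\zeta_j2^{-j}\lfloor2^jg\rfloor,\qquad X=\lim_{r\to\infty}X_r.$$

Let $A_r$ and $A$ be the distribution functions of $X_r$ and $X$ with respect to Lebesgue measure in $g$. Since $X$ is strictly increasing, $A$ is continuous. For nondyadic $f$ the solution is $x^*=X(f)$.

The function $A_r$ has jumps of height $2^{-r}$, which lie in $[0,2]$ and are at least $2^{-r}\zeta_r$ apart. Since $0\le X-X_r\le2\zeta_{r+1}$, we have $A=A_r$ at all points farther than $2\zeta_{r+1}$ from these jumps.

Choose $n_r\ge r$ with $r\alpha_{n_r}\le2^{-r-1}\zeta_r$, and run (19) for $A_r$. For fixed $f$, its possible evaluation points form a countable set independent of $a$. Almost surely they avoid the jumps, and then every line search is finite. We can therefore choose $\zeta_{r+1}$ so small that the first $n_r$ iterations for $A$ and for $A_r$ coincide with probability at least $1-2^{-r}$.

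For almost every $f$, there are infinitely many $r$ such that $f<1-2^{-r}$ and the fractional part of $2^rf$ exceeds $\theta$. For such $r$, let $b$ be the first jump of $A_r$ to the right of $X_r(f)$. Then

$$A_rx-f<(1-\theta)2^{-r}\ \text{ for }x<b,\qquad A_rx-f>2^{-r}\ \text{ for }x\ge b.$$

If $x_n\ge b$, the step rule forces $y_n\ge b$, and monotonicity gives $x_{n+1}\ge y_n$. The run for $A_r$ thus never passes $b$, whereas $b-x^*\ge2^{-r-1}\zeta_r\ge r\alpha_{n_r}$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ■

## CONCLUSIONS

For monotone variational inequalities in $\mathbb R^d$ and almost every solvable right-hand side, accuracy $\varepsilon$ is attainable with $(O(k)+o(1))\ln(1/\varepsilon)$ calls, where $k$ is the corank of the derivative of the solution map. One method achieves this with no information about $k$ or the regularity of the operator. The order in $k$ is optimal already for continuous gradient operators, while the extragradient method with backtracking has no guaranteed rate on that class.

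The accuracy at which the estimate takes effect depends on the problem, and the method stores all cuts and computes centroids. Two questions remain open: whether the same rate is attainable with inexpensive iterations, and whether active constraints can be left out of $k$ for nonpolyhedral sets.
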